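# An Exact Synthesis Theorem for Finite Learning Automata in Observed Bernoulli Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—A polling problem prescribes an allocation as a function of unknown reward probabilities, and asks for a Learning Automaton (LA) that reaches it. We determine exactly which prescriptions can be met with finite memory. The environment has finitely many observed states, a known communicating transition structure, and Bernoulli responses with unknown probabilities in $(0,1)$. The classical $n$-action environment is the one-state case. First, we show that a strictly positive allocation rule is the almost sure long-run behavior of a finite LA, for all values of the probabilities, if and only if two conditions hold. The rule must be a subtraction-free rational function, and the probability of leaving a proper end component must not be driven to zero by parameters that are not sampled inside it. Second, for rational functions with rational coefficients, the criterion is decidable and a deterministic LA suffices. Third, for continuous rules whose actions are substitutes, the same criterion decides whether the equilibrium can be reached when rewards decrease continuously with the running polling frequencies. In that model, the $\epsilon$-smoothed proportional polling equilibrium of Yazidi, Hammer and Leslie is reached by a finite LA if and only if $\epsilon>0$.**

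Keywords: *Learning Automata, Finite Memory, Proportional Polling, Bernoulli Factories, Markov Decision Processes.*

## I. Introduction

Since the work of Tsetlin [2], the theory of finite Learning Automata (LA) has mostly proceeded from the machine to its behavior. One proposes an automaton and computes how often it chooses each action [3]. Resource allocation poses the opposite problem, because there the behavior is prescribed. In Non-linear Stochastic Proportional Polling (NSPP), each action should be polled in proportion to its unknown reward probability [4].

Yazidi, Hammer and Leslie [1] observe that standard schemes reach the wrong equilibrium for this purpose, and design a new one. It stores real numbers, uses two vanishing step sizes, and mixes in a fraction $\epsilon$ of uniform exploration. They close by asking for a discretized solution. Behind this request is a general question: *which prescribed allocations can a finite automaton reach at all?*

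Three features make the question difficult:

- The automaton cannot store accurate estimates, count time, or reduce a step size.
- Every observation is itself a poll. Exploration takes a positive fraction of the time, and must be accounted for exactly in the allocation.
- An action may change the state of the environment, and hence what can be observed next.

We answer the question for finite, observed, communicating environments with Bernoulli responses whose probabilities lie in $(0,1)$. The contributions are as follows:

1) We give necessary and sufficient conditions for a strictly positive rule to be realized exactly by a finite LA (Theorem 1). The main work is the construction of the automaton.
2) For rational functions with rational coefficients, we show that the conditions are decidable and that randomization adds no power (Corollary 1).
3) For continuous rules whose actions are substitutes, we extend the characterization to rewards that decrease with the running polling frequencies (Theorem 2). In this model, the parameter $\epsilon$ of [1] can be any positive value below one, but it cannot be zero (Corollary 3).

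Section II reviews earlier work. Section III states the main theorem and proves necessity, and Section IV proves sufficiency. Section V derives the consequences, and Section VI concludes.

## II. Preliminaries

Allocation rules have traditionally been treated one at a time. Robbins' win-stay, lose-shift automaton [6] polls in inverse proportion to the penalty probabilities. Granmo and Oommen [5] aim to equalize the reward probabilities, while [1], [4] aim at proportionality. On the negative side, Cover and Hellman [7] and Liu and Halpern [8] show that a fixed finite automaton cannot always settle on the best action. Our necessity proof builds on their observation that a finite ergodic machine must keep returning to every action. To our knowledge, the set of behaviors that remain possible has not been characterized.

The closest results concern Bernoulli factories [9], which use tosses of an unknown coin to produce a prescribed output distribution. Mossel and Peres [10] show that, for one coin, finite automata produce exactly the rational functions with values in $(0,1)$. Paes Leme and Schneider [11] show that rationality is insufficient with several parameters. In a factory, the input tosses do not count toward the output. Here they *are* the output. This creates a second obstruction, and the proportional rule, which is easy for a factory, violates it.

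For Markov decision processes with *known* probabilities, achievable frequencies are described by balance equations and end components [12]–[14]. The controller there may depend on the probabilities. Ours must be a single machine that is exact for all of them.

We borrow several tools. The sampler in Section IV-B is a rejection factory of the kind used in [10], and the tours are rotor walks [16]. Parts (b) and (c) of Lemma 1 belong to Handelman's theory of positive polynomials [15], and we include proofs for completeness.

## III. Problem formulation

### A. Formulation of the synthesis problem

There are $n$ coins with unknown biases $p\in\Omega=(0,1)^n$, and we write $q_i=1-p_i$.

An *environment* has a finite set $S$ of states, an initial state $s_0$, and a finite set $E$ of *moves* (state–action pairs). Move $e$ is available at state $s(e)$, and $E_s\ne\emptyset$ is the set of moves available at $s$. Playing $e$ tosses a specified coin $c(e)$. The response is $v=1$ with probability $p_{c(e)}$ and $v=0$ otherwise. The next state is a known function $\mathrm{next}(e,v)$, and we denote its law by $P(\cdot\mid e)$. Every coin is tossed by some move, and moves may share coins.

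For $J\subseteq E$, let $S(J)=\{s(e):e\in J\}$ and $C(J)=\{c(e):e\in J\}$. The *exits* of $J$ are

$$\partial J=\{e\notin J: s(e)\in S(J)\}.$$

A nonempty $J$ is an end component, or simply a *component*, if the arcs $s(e)\to\mathrm{next}(e,v)$, for $e\in J$ and $v\in\{0,1\}$, remain in $S(J)$ and make it strongly connected. Let $\mathcal C$ be the set of components. We assume that the environment is *communicating*, meaning $E\in\mathcal C$. Then $\partial J\neq\emptyset$ for every component $J\ne E$.

Two examples are worth keeping in mind.

- In the *classical environment*, there is one state and action $i$ tosses coin $i$. Every nonempty set $J$ of actions is a component, and $\partial J$ is its complement.
- In a *satiation environment*, the state lists the last $W$ actions. An action $a$ that occurs $j$ times in the list tosses a coin indexed by $(a,j)$. Its reward probability is thus an unknown function of its recent polling frequency.

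A *finite LA* has a finite memory with a fixed initial value. In state $s$ with memory $z$, it draws a move $e\in E_s$ from a law depending on $(s,z)$. It then draws its new memory from a law depending on $(z,e,v)$. These laws depend neither on $p$ nor on time. The LA is *deterministic* if they are all point masses.

For $y\in\mathbb R^E$, write $y(J)=\sum_{e\in J}y_e$ and $y[s]=y(E_s)$. For $U\subseteq S$, write $y[U]=\sum_{s\in U}y[s]$.

A *rule* is a map $x:\Omega\to(0,1]^E$ with $x[s]=1$ for every $s$. An LA *realizes* $x$ if, for every $p\in\Omega$, the following holds almost surely: every state is visited infinitely often, and for every $e$ the fraction of visits to $s(e)$ at which $e$ is played tends to $x_e(p)$.

### B. Characterization of the realizable rules

Let $\mathbb K$ be $\mathbb Q$ or $\mathbb R$. A function on $\Omega$ is *subtraction-free* over $\mathbb K$ if it is a quotient of two nonzero polynomials in $p_1,q_1,\dots,p_n,q_n$ with nonnegative coefficients in $\mathbb K$. The set $\mathcal F_{\mathbb K}$ of these functions is closed under addition, multiplication and division. One obtains the same set by using polynomials in the odds $\xi_i=p_i/q_i$.

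For a component $J$, let

$$\Omega_J=\{p\in\Omega: p_i=1/2\text{ for all }i\in C(J)\}.$$

**Theorem 1.** *In a communicating environment, a rule $x$ is realized by a finite LA if and only if:*

- *(A) $x_e\in\mathcal F_{\mathbb R}$ for every move $e$;*
- *(B) for every component $J\ne E$,*
$$\inf_{p\in\Omega_J}\ \sum_{e\in\partial J}x_e(p)>0 .$$

*It is realized by a deterministic finite LA if and only if, in addition, each $x_e$ is a quotient of polynomials with rational coefficients.*

In the classical environment, (B) says that no group of actions can be starved by changing only its own reward probabilities.

Strict positivity of the rule loses little. The moves used in any closed class of any finite LA form a component, and the theorem applies to that component as an environment of its own.

We write $f\lesssim g$ if $f\le cg$ for a constant $c$ independent of $p$, and $f\asymp g$ if also $g\lesssim f$. The next lemma is proved in Appendix A. For a polynomial $A$, let $A^\sharp$ be obtained by replacing each nonzero coefficient by $1$.

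**Lemma 1.**

*(a) For $f\in\mathcal F_{\mathbb K}$ there is an integer $m\geq 1$ such that $f(p)\le f(p')\prod_{i\in I}(p_iq_i)^{-m}$ whenever $p'$ is obtained from $p$ by resetting the coordinates in a set $I$ to $1/2$.*

*(b) If $f,g\in\mathcal F_{\mathbb K}$ and $g\lesssim f$, then $f-\delta g\in\mathcal F_{\mathbb K}$ for all sufficiently small rational $\delta>0$.*

*(c) Let $f=A/B$ be positive, with $A,B\in\mathbb K[\xi]$ coprime. Then $f\in\mathcal F_{\mathbb K}$ if and only if $A^\sharp\lesssim|A|$ and $B^\sharp\lesssim|B|$ on $(0,\infty)^n$.*

We also use two standard facts about finite Markov chains. A *closed class* always means a closed communicating class.

**(M1)** *Tree theorem* [17]. For a stochastic matrix $Q$, let $T_s(Q)$ be the sum, over spanning trees directed toward $s$, of the product of the entries of $Q$ on the arcs. The vector $T(Q)$ is invariant for $Q$. (For reducible $Q$ this follows by continuity.) It is nonzero exactly when $Q$ has a single closed class. In particular, an irreducible chain with entries in $\mathcal F_{\mathbb K}\cup\{0\}$ has stationary probabilities and mean return times in $\mathcal F_{\mathbb K}$.

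**(M2)** *Occupation identity* [18]. Suppose that an irreducible chain is in its starting state at a possibly randomized stopping time $\tau$ of finite mean. Then the expected number of visits to any state before $\tau$ is $\mathbb E\tau$ times its stationary probability.

*Proof of necessity in Theorem 1.* The pair of state and memory is a Markov chain with entries in $\mathcal F_{\mathbb R}\cup\{0\}$, so its transition graph does not depend on $p$. Fix a closed class $K$ that is reachable from the initial pair. On the event that $K$ is entered, the frequency of $e$ tends to its stationary probability $\psi_e$ in $K$. By (M1), $\psi_e\in\mathcal F_{\mathbb R}\cup\{0\}$.

This event has positive probability. Hence every state occurs in $K$, and $x_e=\psi_e/\psi[s(e)]$. Since $x_e>0$, every move is used in $K$, and (A) follows. If the LA has rational transition probabilities, and in particular if it is deterministic, the same argument gives $x_e\in\mathcal F_{\mathbb Q}$.

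Now let $J\ne E$ be a component. From each pair in $K$ with state in $S(J)$, fix a run of positive probability that ends with the first choice of a move outside $J$. That move lies in $\partial J$. The probability of the run involves only coins in $C(J)$, so it is constant on $\Omega_J$.

Let $c>0$ be the least of these constants, and let $k$ be the greatest number of moves in these runs. Apply the union bound to the stationary chain over $k$ steps. For $p\in\Omega_J$ this gives

$$c\,\psi[S(J)]\le k\,\psi(\partial J)\le k\,\psi[S(J)]\sum_{e\in\partial J}x_e ,$$

which proves (B). □

## IV. A finite LA solution to the synthesis problem

Throughout this section, $\mathcal F=\mathcal F_{\mathbb K}$, every $x_e$ belongs to $\mathcal F$, and (B) holds.

The automaton will be a finite tree of procedures, each confined to a component. The root samples all coins and decides which procedures to enable. A procedure may have to run far longer than its caller, and it can measure that time only through rare events of its own coins. We first show that (B) makes these clocks slow enough.

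### A. Decomposition of the target

A *flow* at $p$ is a vector $y\ge0$ satisfying

$$y[s]=\sum_{e}y_eP(s\mid e)\quad\text{for all }s. \tag{1}$$

For a policy $\pi$, that is, a probability vector on each $E_s$, put $Q_\pi(s,s')=\sum_{e\in E_s}\pi_eP(s'\mid e)$. Our target is the stationary flow of $x$:

$$\phi_e=\frac{x_e\,T_{s(e)}(Q_x)}{\sum_sT_s(Q_x)}\in\mathcal F. \tag{2}$$

It suffices to build an LA whose move frequencies tend to $\phi$.

The *tour* of a component $J$ keeps a pointer at each state of $S(J)$, and plays the moves of $J$ at that state in cyclic order. Its *configuration* consists of the current state and the pointers.

Fix a closed class $K_J$ of configurations. If a state occurs in $K_J$, then all its moves in $J$ are played, so all their successors occur too. Hence $K_J$ uses every move of $J$. Let $u^J$ be the stationary law of the move played in $K_J$. It is a flow of total mass one. Its entries are in $\mathcal F$ on $J$ and zero elsewhere.

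**Lemma 2.** *Fix $p$.*

*(a) The support of a nonzero flow is a union of components with pairwise disjoint state sets. The restriction to each of them is a flow.*

*(b) We have $\phi=\sum_{L\in\mathcal L}\theta_Lu^L$ with $\theta_L>0$, for a family $\mathcal L\subseteq\mathcal C$ that contains $E$. Any two members of $\mathcal L$ are nested or have disjoint state sets.*

*Proof.* For (a), consider the states with $y[s]>0$ and the policy $y_e/y[s(e)]$ on them. By (1), this set is closed and $y[\cdot]$ is a positive invariant measure on it. Thus there are no transient states, and the closed classes give the components.

For (b), subtract from $\phi$ the largest multiple of $u^E$ that leaves it nonnegative. The remainder is a flow with strictly smaller support. If it is nonzero, split it by (a), and repeat within each component. □

The family $\mathcal L$ depends on $p$ and is obtained by subtraction, so the automaton cannot use it directly. It will serve only to prove inequalities. Put

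$$h_J=\prod_{i\in C(J)}(p_iq_i)^{-1}\ge1,\qquad b_J=\min_{e\in J}\frac{\phi_e}{u^J_e}.$$

Note that $b_J\le\phi(J)$, and that $\theta_L\le b_L$ in Lemma 2.

**Lemma 3.** *There is an integer $m\ge1$ such that $\phi(J)\lesssim h_J^m\,\phi(\partial J)$ for every component $J\neq E$.*

*Proof.* The ratio $\phi(J)/\phi(\partial J)$ is in $\mathcal F$. By Lemma 1(a), it suffices to bound it on $\Omega_J$. Suppose that it tends to infinity along $p^k\in\Omega_J$.

Let $y^k$ be the restriction of $\phi(p^k)$ to $J\cup\partial J$, normalized to mass one. Along a subsequence, $y^k\to y$, where $y$ is supported in $J$. For $e\in J$, the law $P(\cdot\mid e)$ is constant on $\Omega_J$. Dropping the other moves from (1) therefore gives

$$y[s]\ge\sum_{e\in J}y_eP(s\mid e),\qquad s\in S(J).$$

Both sides sum to one over $S(J)$. Hence equality holds, and $y$ is a flow at $p=(1/2,\dots,1/2)$.

Let $L\subseteq J$ be one of the components of its support given by Lemma 2(a). For $e\in\partial L$, we have $y_e=0$ and $y[s(e)]>0$, so

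$$x_e(p^k)=y^k_e/y^k[s(e)]\to0 .$$

Since $\Omega_J\subseteq\Omega_L$, this contradicts (B) for $L$. □

**Lemma 4.** *There are $\eta_J\in\mathcal F$, for $J\in\mathcal C$, such that $\phi=\sum_J\eta_Ju^J$ and $\eta_J\asymp b_J$.*

*Proof.* Let $\hat b_J=(\sum_{e\in J}u^J_e/\phi_e)^{-1}\in\mathcal F$. Then $b_J/|E|\le\hat b_J\le b_J$, so $\sum_J\hat b_Ju^J\le|\mathcal C|\phi$. By Lemma 1(b), there is a rational $\delta>0$ for which

$$\psi=\phi-\delta\sum_J\hat b_Ju^J$$

has all entries in $\mathcal F$. This vector is a flow.

Put $\pi_e=\psi_e/\psi[s(e)]$. By (M1), $\psi$ is a multiple of the vector $(\pi_eT_{s(e)}(Q_\pi))_e$, with a factor in $\mathcal F$. A tree directed toward $s$ has one arc out of every other state. Expanding its weight gives

$$\pi_eT_{s(e)}(Q_\pi)=\sum_d\Big(\prod_{e'\in d}\pi_{e'}\Big)\,\mathbb I_{e\in d}\,T_{s(e)}(Q_d). \tag{3}$$

Here $d$ ranges over pure policies, viewed as sets with one move at each state.

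If $T(Q_d)\neq0$, then $Q_d$ has one closed class, and the moves of $d$ on that class form a component $J$. Since $J$ has one move per state, its flows are all multiples of $u^J$. Hence

$$\big(\mathbb I_{e\in d}T_{s(e)}(Q_d)\big)_e=\Big(\sum_sT_s(Q_d)\Big)u^J .$$

Thus $\psi$ is a combination of the $u^J$ with coefficients in $\mathcal F\cup\{0\}$. Adding back $\delta\sum_J\hat b_Ju^J$ gives the decomposition, with $\eta_J\ge\delta\hat b_J$. Finally, $\eta_Ju^J\le\phi$ gives $\eta_J\le b_J$. □

A *path* is a sequence $\gamma=(J_0,\dots,J_k)$ of distinct components, with $J_0=E$, in which consecutive components share a state. Write $J_\gamma=J_k$, and let $\gamma^-$ be the path with its last entry removed. The paths form a finite tree with root $o=(E)$. With $m$ from Lemma 3, define

$$R(L,J)=h_J^m\,u^L[S(J)],\qquad R_\gamma=R(J_{\gamma^-},J_\gamma)\in\mathcal F .$$

**Proposition 1.** *There are weights $\lambda_\gamma\in\mathcal F$ such that*

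$$\phi=\sum_\gamma\lambda_\gamma u^{J_\gamma}\qquad\text{and}\qquad\lambda_\gamma\lesssim R_\gamma\lambda_{\gamma^-}\quad(\gamma\ne o). \tag{4}$$

*Proof.* Fix $p$, and take $\mathcal L$ from Lemma 2(b).

Suppose first that $J\in\mathcal L\setminus\{E\}$. A member of $\mathcal L$ that contains an exit of $J$ shares a state with $J$ and is not contained in $J$. It therefore strictly contains $J$. By Lemma 3,

$$b_J\le\phi(J)\lesssim h_J^m\phi(\partial J)\le\sum_{L\in\mathcal L,\ L\supsetneq J}R(L,J)\,b_L .$$

If instead $J\notin\mathcal L$, then

$$b_J\le\phi(J)\le\sum_{L\in\mathcal L}\theta_Lu^L[S(J)]\le\sum_{L\in\mathcal L}R(L,J)\,b_L .$$

In either case, take the $L$ with the largest term as the predecessor of $J$. That term is positive, so $L$ and $J$ share a state. Repeating this choice enters $\mathcal L$ and then passes through strictly larger members until it reaches $E$.

Thus, for every $p$ and $J$, some path ending at $J$ satisfies

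$$b_{J_l}\lesssim R(J_{l-1},J_l)\,b_{J_{l-1}}\quad\text{at every step }l. \tag{5}$$

The path may depend on $p$, but the constant does not.

Now define functions in $\mathcal F$, for all paths, by

$$\mu_o=\eta_E,\qquad \mu_\gamma=\Big(\frac1{\eta_{J_\gamma}}+\frac1{R_\gamma\mu_{\gamma^-}}\Big)^{-1}.$$

For $\gamma\neq o$, the value $\mu_\gamma$ lies between $\min(\eta_{J_\gamma},R_\gamma\mu_{\gamma^-})$ and half of that minimum. Along a path satisfying (5), induction and Lemma 4 give $\mu_\gamma\gtrsim\eta_{J_\gamma}$. The constant is uniform, because paths have at most $|\mathcal C|$ entries. Hence, on all of $\Omega$,

$$\sigma_J:=\sum_{\gamma:\,J_\gamma=J}\mu_\gamma\asymp\eta_J .$$

Set $\lambda_\gamma=\mu_\gamma\eta_{J_\gamma}/\sigma_{J_\gamma}$. The weights of the paths ending at $J$ sum to $\eta_J$, which gives the identity in (4). The inequality follows from $\lambda_\gamma\asymp\mu_\gamma$ and $\mu_\gamma\le R_\gamma\mu_{\gamma^-}$. □

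### B. Details of the finite LA

*a) Stays:* For $J\in\mathcal C$ and $s\in S(J)$, fix a configuration $\kappa_{J,s}\in K_J$ with current state $s$. Let $k=2nm$.

A *stay* in $J$ from $s$ runs the tour of $J$ from $\kappa_{J,s}$. For each coin in $C(J)$ in turn, it waits until $k$ consecutive tosses of that coin show $1$, and then until $k$ consecutive tosses show $0$. It then continues until the configuration is $\kappa_{J,s}$, and stops.

A stay is deterministic, needs finite memory, and ends almost surely. Its mean length $\ell_{J,s}$ is in $\mathcal F$. To see this, restart it from a separate copy of its initial condition whenever it stops, and apply (M1) to the return time to that copy. By (M2), its expected vector of move counts is $\ell_{J,s}u^J$.

Let $a$ be the least of the numbers $p_i,q_i$ with $i\in C(J)$. The mean wait for $k$ consecutive outcomes of probability $a$ is $a^{-1}+\dots+a^{-k}$. Also $h_J\le a^{-2n}$. Therefore

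$$\ell_{J,s}\ge a^{-k}\ge h_J^m. \tag{6}$$

*b) Masks:* For $\gamma\ne o$, let

$$r_\gamma=\sum_{s\in S(J_\gamma)}u^{J_{\gamma^-}}[s]\;\ell_{J_\gamma,s}\in\mathcal F .$$

By (6), $r_\gamma\ge R_\gamma$. By (4), the ratio $\lambda_\gamma/(r_\gamma\lambda_{\gamma^-})$ is therefore bounded. Lemma 1(b) provides an integer $M$ such that, for every $\gamma\ne o$, both

$$f_\gamma=\frac{\lambda_\gamma}{Mr_\gamma\lambda_{\gamma^-}} \tag{7}$$

and $1-f_\gamma$ are in $\mathcal F$.

A *mask* $\omega$ assigns a bit $\omega_\gamma$ to each $\gamma\neq o$. Let $w_\omega\in\mathcal F$ be its probability when the bits are independent with means $f_\gamma$.

*c) Sampling a mask:* Over a common denominator, $w_\omega=A_\omega/\sum_{\omega'}A_{\omega'}$. Each $A_\omega$ is a positive combination of monomials $\prod_ip_i^{\alpha_i}q_i^{\beta_i}$.

The sampler draws a pair consisting of a mask $\omega$ and a monomial of $A_\omega$, with probability proportional to the coefficient. It then reads $\alpha_i+\beta_i$ fresh tosses of each coin $i$. It outputs $\omega$ if each coin shows $\alpha_i$ ones followed by $\beta_i$ zeros, and otherwise starts again.

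The sampler needs finite memory, stops almost surely, and has output law $w$. If $\mathbb K=\mathbb Q$, its draw has rational probabilities. The draw can then be made deterministically, by rejection from fair bits that are extracted from coin $1$ with von Neumann's procedure [19].

*d) Procedures:* There is one procedure for each path. When called at $s$, procedure $\gamma\ne o$ performs a stay in $J_\gamma$ from $s$. The moves of that stay are its *own moves*.

The root works in *epochs*, and its own moves are those of the tour of $E$. In each epoch, it proceeds as follows:

1) Start from $\kappa_{E,s_0}$ and make one own move.
2) Continue the tour while running the sampler. Answer each request for a toss of coin $i$ with the next own move that tosses that coin.
3) Once the sampler has stopped, continue until the configuration is $\kappa_{E,s_0}$.
4) Install the sampled mask for use in the *next* epoch.

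The first epoch uses the zero mask.

All procedures, including the root, obey one calling rule. Before an own move at state $s$, a procedure calls each child $\gamma$ with $\omega_\gamma=1$ and $s\in S(J_\gamma)$, in a fixed order and $M$ times each. Every call returns the environment to $s$. The caller ignores all responses received during the call.

The depth of the calls is at most $|\mathcal C|$, and each procedure has finite memory. We have therefore defined a finite LA that does not depend on $p$. It is deterministic if $\mathbb K=\mathbb Q$.

### C. Convergence proofs

**Proposition 2.** *For every $p\in\Omega$, the move frequencies of this LA converge almost surely to $\phi(p)$.*

*Proof.* Calls return to their starting state and are ignored by the caller. Hence the law of the root's own moves in an epoch does not depend on the current mask. Their number has a finite mean $\ell_0\geq1$, since it is the absorption time of a finite chain.

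Fix the current mask $\omega$. Let $\nu_\gamma(\omega)$ be the expected total number of own moves of procedure $\gamma$ in the epoch. By (M2), applied to each call and to the root, their expected count vector is $\nu_\gamma(\omega)u^{J_\gamma}$.

In particular, $\gamma^-$ makes on average $\nu_{\gamma^-}(\omega)u^{J_{\gamma^-}}[s]$ own moves at $s$. The calling rule gives

$$\nu_o=\ell_0,\qquad\nu_\gamma(\omega)=\omega_\gamma Mr_\gamma\,\nu_{\gamma^-}(\omega).$$

Now average over $\omega$ with law $w$. The bits are independent, so by (7) the product along each path telescopes:

$$\mathbb E\,\nu_\gamma(\omega)=\ell_0\lambda_\gamma/\lambda_o .$$

By (4), the expected count vector of the entire epoch is $(\ell_0/\lambda_o)\phi$. This includes every move spent on sampling and timing.

Give epoch $j$ its own supply $\Xi_j$ of randomness, with separate toss sequences for each procedure. These supplies are i.i.d., and the mask sampled in epoch $j$ depends only on $\Xi_j$. For $j\ge2$, the count vector $V_j$ of epoch $j$ is thus a fixed function of $(\Xi_{j-1},\Xi_j)$.

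The even and odd subsequences of $(V_j)_{j\ge 2}$ are each i.i.d. with finite mean. Therefore, almost surely,

$$\frac1N\sum_{j=1}^NV_j\to\frac{\ell_0}{\lambda_o}\phi .$$

This proves the claim at the ends of epochs. The ratio of consecutive end times tends to one and the counts are nondecreasing, so it holds at all times. □

*Proof of sufficiency in Theorem 1.* Under (A) and (B), apply Proposition 2 with $\mathbb K=\mathbb R$. By (2), $\phi_e/\phi[s(e)]=x_e$, so the LA realizes $x$.

Suppose in addition that $x_e$ has rational coefficients. A fraction in lowest terms over $\mathbb Q$ remains in lowest terms over $\mathbb R$. The criterion of Lemma 1(c) is the same for both fields, so $x_e\in\mathcal F_{\mathbb Q}$. The construction with $\mathbb K=\mathbb Q$ then gives a deterministic LA. □

## V. Consequences for resource allocation

### A. Static environment

**Corollary 1.** *The following hold in every communicating environment.*

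1) *A rule realized by a finite LA with rational transition probabilities is also realized by a deterministic finite LA.*
2) *For a rule given by rational functions with rational coefficients, realizability is decidable.*
3) *If $x$ satisfies (A) and $0<\epsilon<1$, then the rule $\epsilon/|E_{s(e)}|+(1-\epsilon)x_e$ is realizable.*

*Proof.* For 1), the necessity proof gives $x_e\in\mathcal F_{\mathbb Q}$. For 2), reduce the fractions to lowest terms in the odds. Condition (B) and the criterion of Lemma 1(c) are then first-order sentences over the reals, which are decidable by Tarski's theorem [20]. For 3), every proper component has an exit, so (B) holds. □

**Corollary 2.** *Consider the classical environment with $n\ge2$ actions.*

1) *For $g:(0,1)\to(0,\infty)$, the rule $x_i=g(p_i)/\sum_jg(p_j)$ is realizable if and only if $g$ is a rational function with $\inf g>0$.*
2) *For a permutation $\sigma$, the rule $x_i=p_{\sigma(i)}/\sum_jp_j$ is realizable if and only if $\sigma$ is a single cycle of length $n$.*

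*Proof.* For 1), setting $p_j=1/2$ for $j\neq1$ shows that (A) forces $g$ to be rational, and that (B) forces $\inf g>0$.

Conversely, write $g$ in lowest terms as a function of the odds. Its numerator and denominator have no positive roots, and their extreme terms dominate near $0$ and $\infty$. Lemma 1(c) therefore gives (A), and $\inf g>0$ gives (B).

For 2), condition (A) is clear. If $\sigma$ preserves a nonempty proper set $I$, then letting $p_i\to0$ on $I$ violates (B) for the complement of $I$. Otherwise, each proper component $J$ has an exit $i$ with $\sigma(i)\in J$. In that case $x_i\ge1/(2n)$ on $\Omega_J$. □

Thus a finite LA can poll each station on a ring in exact proportion to its neighbor's reward probability, but cannot do so for the station's own. The failure is not a matter of fine accuracy. By (B), no realizable rule even satisfies $x_i\lesssim p_i/\sum_jp_j$.

It is not enough to test (B) on single actions. The rule $x\propto(1,\ p_2+p_3,\ p_2+p_3)$ passes that test, but the pair $\{2,3\}$ can starve itself.

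### B. Non-linear environment

In [1], rewards depend on the current polling probability. Since our automata may be deterministic, we let rewards depend on the *running polling frequency* instead. This is a different feedback model with the same equilibrium equations.

There are $n\ge2$ actions. Let $X_i(t)$ be the fraction of the first $t$ polls given to action $i$, with $X(0)$ uniform. If poll $t+1$ goes to $i$, it is rewarded with probability $\rho_i(X_i(t))$. The unknown functions $\rho_i:[0,1]\to(0,1)$ are continuous and nonincreasing. Write $\rho(y)=(\rho_i(y_i))_i$.

The actions of a rule $x$ are *substitutes* if $x_j(p)$ is nonincreasing in $p_i$ for all $j\ne i$. For such a continuous rule, Brouwer's theorem gives an equilibrium

$$y^*=x(\rho(y^*)). \tag{8}$$

For any probability vector $y$, let $I=\{i:y_i>y_i^*\}$. Passing from $y^*$ to $y$ weakly lowers the rewards in $I$ and weakly raises the others. None of these changes can increase the total share of $I$, so

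$$\sum_{i\in I}x_i(\rho(y))\le\sum_{i\in I}y_i^*. \tag{9}$$

In particular, the equilibrium is unique.

**Theorem 2.** *Let $x$ be a continuous rule whose actions are substitutes. There is a finite LA with $X(t)\to y^*$ almost surely for every $\rho$ as above if and only if $x$ satisfies (A) and (B). In that case, every LA that realizes $x$ has this property. The conditions are necessary even if only strictly decreasing affine $\rho_i$ are allowed.*

*Proof.* The rewards stay in a compact subset of $\Omega$. Hence the memory of any finite LA almost surely enters a closed class, and the reachable classes do not depend on $\rho$. Let $K$ be one of them, and let $\psi(p)$ be its vector of stationary action frequencies under constant rewards $p$. We claim that, almost surely on the event that $K$ is entered,

$$X(t)-Y(t)\to0,\qquad Y(t):=\frac1t\sum_{k<t}\psi\big(\rho(X(k))\big). \tag{10}$$

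This is the usual averaging argument [21]. Let $a(z)$ be the action law at memory $z$, and let $Q_p$ be the transition matrix on $K$. The Poisson equation $a-\psi(p)=g_p-Q_pg_p$ has a solution that is continuous in $p$, given by the fundamental matrix.

Let $z_k$ be the memory after $k$ polls, let $p^k=\rho(X(k))$, and let $\chi_{k+1}$ be the indicator vector of the next action. Once $K$ is entered,

$$\begin{aligned}\chi_{k+1}-\psi(p^k)={}&[\chi_{k+1}-a(z_k)]+[g_{p^k}(z_{k+1})-Q_{p^k}g_{p^k}(z_k)]\\&+[g_{p^k}(z_k)-g_{p^{k+1}}(z_{k+1})]+[g_{p^{k+1}}(z_{k+1})-g_{p^k}(z_{k+1})].\end{aligned}$$

The first two brackets are bounded martingale differences, and the third telescopes. The fourth tends to zero by uniform continuity, since $X(k+1)-X(k)\to0$. Averaging proves (10).

Suppose that the LA realizes $x$. Then $\psi=x$ in every reachable class. Put

$$D(t)=\max_I\sum_{i\in I}(Y_i(t)-y_i^*)=\tfrac12\|Y(t)-y^*\|_1 .$$

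By (10) and uniform continuity,

$$(t+1)Y(t+1)=tY(t)+x\big(\rho(Y(t+1))\big)+o(1).$$

Subtract $(t+1)y^*$, sum over $I=\{i:Y_i(t+1)>y^*_i\}$, and apply (9). This gives

$$(t+1)D(t+1)\le tD(t)+o(1).$$

Hence $D(t)\to0$ and $X(t)\to y^*$. Together with Theorem 1, this proves sufficiency.

Conversely, suppose that an LA converges for all strictly decreasing affine rewards, and fix a reachable class $K$. Given $p\in\Omega$, take $\rho_i(u)=p_i-\delta(u-x_i(p))$, with $\delta>0$ small enough that the values lie in $(0,1)$. Then $y^*=x(p)$ and $\rho(y^*)=p$.

The class $K$ is entered with positive probability, so (10) gives $\psi(p)=x(p)$. As $p$ was arbitrary, the LA started in $K$ realizes $x$. Theorem 1 gives (A) and (B). □

By equations (9) and (15) of [1], the strategy played by the two-timescale scheme converges to the solution of

$$y_i=\frac\epsilon n+(1-\epsilon)\frac{\rho_i(y_i)}{\sum_j\rho_j(y_j)} . \tag{11}$$

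The NSPP problem itself is the case $\epsilon=0$.

**Corollary 3.** *Let $n\ge2$ and $0\le\epsilon<1$. In the running-frequency model, some finite LA converges almost surely to the solution of (11) for every $\rho$ as above if and only if $\epsilon>0$. For rational $\epsilon>0$, it can be chosen deterministic.*

*Proof.* The rule $x_i=\epsilon/n+(1-\epsilon)p_i/\sum_jp_j$ is continuous, its actions are substitutes, and it satisfies (A). It satisfies (B) exactly when $\epsilon>0$. Apply Theorems 1 and 2. □

For this particular rule, a randomized LA with only $n$ memory states suffices. It remembers the last rewarded action, polls it with probability $1-\epsilon$, and otherwise polls uniformly. The memory moves from $j$ to $i\neq j$ with probability $\epsilon p_i/n$. Its stationary law is therefore proportional to $p$, and the LA realizes the rule.

## VI. Conclusion

We have characterized the strictly positive allocation rules that finite LA realize exactly in finite, observed, communicating Bernoulli environments. There are only two obstructions: the rule must be subtraction-free, and unsampled coins must not be able to close the exits of a component. For rules with rational coefficients, both can be checked, and deterministic machines attain everything that randomized ones do.

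The general construction makes no attempt to economize on memory, and we have not bounded its adaptation time. Finding the smallest or fastest automaton for a given rule is a natural next problem, as is the synthesis problem for environments with hidden states.

## Appendix A
## Proof of Lemma 1

We work with polynomials in the odds $\xi\in(0,\infty)^n$. Call a nonzero polynomial with nonnegative coefficients a *plus polynomial*. The Newton polytope $\Pi(A)$ is the convex hull of the exponents occurring in $A$.

*(a)* Write $f$ as a quotient of plus polynomials of degree at most $d\geq1$ in each variable. Let $H=\prod_{i\in I}(p_iq_i)^{-1}$. Since $p_iq_i\le\xi_i\le(p_iq_i)^{-1}$, resetting $\xi_i$ to $1$ on $I$ changes each monomial by a factor between $H^{-d}$ and $H^d$. Thus $m=2d$ works.

*(b)* Write $f=A/D$ and $g=B/D$ with plus polynomials, and let $\Pi=\Pi(A)$. Every exponent $\beta$ of $B$ lies in $\Pi$. Otherwise, some vector $w$ would satisfy $w\cdot\beta>\max_{\alpha\in\Pi}w\cdot\alpha$, and $B/A$ would tend to infinity along $\xi_i=e^{tw_i}$.

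Let $H$ be the sum of all monomials with exponents in $n\Pi\cap\mathbb Z^n$. An exponent of $BH$ lies in $(n+1)\Pi$. By Carathéodory's theorem, it equals $\sum_{k=0}^nt_k\alpha_k$, where the $\alpha_k$ are exponents of $A$, $t_k\ge0$, and $\sum_kt_k=n+1$.

Some $t_k$ is at least one, and subtracting that $\alpha_k$ leaves an integer point of $n\Pi$. Thus every monomial of $BH$ occurs in $AH$. For small rational $\delta>0$, the polynomial $AH-\delta BH$ is therefore a plus polynomial. Dividing by $DH$ proves the claim.

*(c)* Suppose that $f=U/V$ with plus polynomials $U,V$. By coprimality, $U=AG$ for a polynomial $G$, which has no zero in $(0,\infty)^n$. Newton polytopes add under multiplication, so every exponent of $A^\sharp G^\sharp$ lies in $\Pi(U)$.

A monomial with such an exponent is a weighted geometric mean of monomials of $U$. It is therefore at most $U^\sharp$, and $U^\sharp\lesssim U$. Hence

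$$A^\sharp|G|\lesssim A^\sharp G^\sharp\lesssim U=|A|\,|G| .$$

This gives $A^\sharp\lesssim|A|$, and the same argument applies to $B$.

Conversely, suppose that both bounds hold. Then $A$ and $B$ have the same constant sign, which we may take to be positive. By symmetry, it suffices to show that $A=\sum_\alpha a_\alpha\xi^\alpha$ belongs to $\mathcal F_{\mathbb K}$.

Put $z_\alpha=\xi^\alpha/A^\sharp$, where $\alpha$ ranges over the exponents of $A$. Let $\mathcal X$ be the closure of the set of probability vectors $z$ obtained in this way. By [22, Theorem 3.2], the closure of such a monomial family is its nonnegative toric variety. That is, $\mathcal X$ is the common zero set, in the closed simplex, of finitely many polynomials $g_k$, each a difference of two monomials.

The linear form $\sum_\alpha a_\alpha z_\alpha$ is positive on $\mathcal X$ by hypothesis. By compactness, for a sufficiently large integer $N$, the polynomial

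$$\sum_\alpha a_\alpha z_\alpha+N\sum_kg_k(z)^2$$

is positive on the whole closed simplex.

Pólya's theorem [23] states that a homogeneous polynomial that is positive on the closed simplex has nonnegative coefficients after multiplication by a sufficiently high power of $\sum_\alpha z_\alpha$. Homogenizing with $\sum_\alpha z_\alpha$, we conclude that the displayed polynomial agrees on the simplex with a plus polynomial in $z$ over $\mathbb K$. Substituting $z_\alpha=\xi^\alpha/A^\sharp$ gives $A/A^\sharp\in\mathcal F_{\mathbb K}$, and hence $A\in\mathcal F_{\mathbb K}$. □
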